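\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newcommand{\D}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}

\title{Pairing the Memory Kernels of Adam:\\ Sharp Conditions beyond Exponential Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask which pairs of completely monotone memory kernels can replace the two exponential averages in the integro-differential model of Adam. Every pair falls on one side of an alternative. Either the flow stays below its initial loss and becomes stationary in time average on every smooth objective that is bounded below, or it drives the loss to $+\infty$ on some smooth coercive function of one variable. We then locate the boundary. Using the same kernel for both moments always works. For a momentum kernel $(1+t)^{-\kappa_1}$ and a second-moment kernel $(1+t/\tau)^{-\kappa_2}$, some window length $\tau$ works if and only if $\kappa_2\le\max\{\kappa_1,\,4\kappa_1-3\}$. Thus the factor $4$ in the classical condition on Adam's decay rates drops to $1$ for non-integrable power laws. The second branch comes from a necessary and sufficient tail condition for general kernels.
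\end{abstract}

\section{Introduction}

Consider the minimization of a smooth, possibly nonconvex function $f:\R^n\to\R$. Adam \cite{kingma} divides an average of past gradients by the square root of an average of their squares. In continuous time, it takes the form
\begin{equation}\label{eq:flow}
\dot\theta(t)=-\frac{m(t)}{\epsilon+\sqrt{v(t)}},\qquad m=K_1*g,\qquad v=K_2*|g|^2,\qquad g(t)=\nabla f(\theta(t)).
\end{equation}
Heredia \cite{heredia} models adaptive methods by such integro-differential equations and places their kernels in the class
\[
K_\nu(t)=\int e^{-\lambda t}\,\D\nu(\lambda),\qquad \nu\ge0 .
\]
His first theorem shows that, without momentum, every $\nu$ gives convergence on strongly convex objectives. Adam has two measures $\nu_1,\nu_2$, and he takes both to be Dirac masses. This suggests a question: \emph{which pairs $(\nu_1,\nu_2)$ define a sound optimizer?}

For Dirac masses at rates $\lambda_1,\lambda_2$, the standard sufficient condition is $\lambda_2\le4\lambda_1$ \cite{barakat}. It can be written as $K_1^4\le K_2$, and one might expect this inequality to suffice for other kernels. It does not. Our contributions are the following:
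\begin{itemize}
\item We give an exact criterion on the pair of kernels, which we call compatibility. It separates descent on all smooth objectives from divergence of the loss in dimension one (Theorems~\ref{thm:descent} and~\ref{thm:ascent}).
\item We prove that a pair is compatible whenever $K_2/K_1$ is nondecreasing, and only if $\int_0^TK_2\ge c\int_0^TK_1$ for some $c>0$ and all $T$ (Theorem~\ref{thm:long}).
\item For integrable $K_1$ with a regular tail, we characterize the kernels $K_2$ that become compatible when their window is lengthened (Theorem~\ref{thm:short}).
\item We deduce the phase diagram for power laws, including its boundary (Corollary~\ref{cor:power}), and the exact condition for the flow of AdEMAMix (Section~\ref{sec:exp}).
\end{itemize}

The remaining sections are arranged in this order:
\begin{enumerate}[label=\textbf{Sec. \arabic*.},leftmargin=*,align=left,start=2]
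\item \textbf{Continuous-Time Models.} We specify the kernels and the flows.
\item \textbf{Descent and Divergence.} We define compatibility and prove the alternative.
\item \textbf{Compatible Pairs.} We treat long and short momentum memory.
\item \textbf{Examples.} We work out power laws and mixtures of exponentials.
\end{enumerate}

\subsection{Notation}
\begin{itemize}
\item \textbf{Norms:} $|\cdot|$ and $\langle\cdot,\cdot\rangle$ are Euclidean, and $\|\cdot\|_p$ is an $L^p$ norm in time. The constant $C$ may change from line to line.
\item \textbf{Convolution:} $(K*g)(t)=\int_{s<t}K(t-s)g(s)\,\D s$. The integral starts at $0$ for functions given on $[0,T]$ or $[0,\infty)$, and at $-\infty$ for functions given on $\R$.
\item \textbf{Accumulated Mass:} $S_i(t):=\int_0^tK_i(s)\,\D s$ for $i=1,2$.
\end{itemize}

\subsection{Related Work}

\paragraph{Continuous-Time Adam:} Belotto da Silva and Gazeau \cite{belotto} and Barakat and Bianchi \cite{barakat} analyze Adam as an ODE, using the loss plus a kinetic energy as a Lyapunov function. The latter paper proves, for $\lambda_2\le4\lambda_1$, that the loss stays below its initial value and that the trajectory approaches the critical set. The same condition is assumed in the recent analysis of AdamW by Wang and Ning \cite{wang}. Kernel formulations appear in \cite{gould,heredia,heredia2}, where the two moments of Adam still solve linear ODEs of order one or two.

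\paragraph{Longer Memories:} Reddi, Kale and Kumar \cite{reddi} trace a failure of Adam in online optimization to its short second-moment memory. Like them, we build a counterexample from a repeated pattern of gradients, although ours must come from one fixed objective. Orvieto, Kohler and Lucchi \cite{okl} study polynomial forgetting. Ferbach et al.\ \cite[Appendix L]{ferbach} show that, with sparse gradients, a growing momentum window should not be combined with a fixed second-moment window. Their observation is the closest in spirit to Theorem~\ref{thm:long}(b). In both of these works the weights factor into a function of $t$ times a function of $s$, which a non-exponential convolution kernel does not. AdEMAMix \cite{ademamix,graldi} uses a two-atom measure $\nu_1$, and equal exponential kernels are advocated in \cite{gower}. We know of no earlier convergence criterion for a general pair of kernels.

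\paragraph{Volterra Equations:} Kernels of positive type and completely positive kernels are classical \cite{clement,gls}. Positivity with particular time-dependent weights is used for fractional gradient flows \cite{lqx}. In our problem the weight is generated by the solution through a second kernel. We borrow the convexity inequality for nonlocal derivatives \cite{zacher} in Lemma~\ref{lem:profile}, the Beurling--Deny passage from $u$ to $|u|$ in Lemma~\ref{lem:form}, the ground-state substitution \cite{frank} in Theorem~\ref{thm:long}(a), and Stein's interpolation theorem \cite{stein} in Theorem~\ref{thm:short}.

\section{Continuous-Time Models with General Memory}

\begin{definition}\label{def:kernel}
A \emph{kernel} is a function $K(t)=\int e^{-\lambda t}\,\D\nu(\lambda)$, where $\nu$ is a probability measure on $(0,\infty)$ with finite mean $\gamma$.
\end{definition}

A kernel is $C^1$ on $[0,\infty)$, smooth on $(0,\infty)$, positive and log-convex, and it decreases from $1$ to $0$. The normalization $K(0)=1$ is harmless, since constant factors in $K_1,K_2$ are absorbed by rescaling $\theta$, $f$ and $\epsilon$.

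Besides (\ref{eq:flow}), we consider the bias-corrected flow
\begin{equation}\label{eq:corrected}
\dot\theta=-\frac{m/S_1}{\epsilon+\sqrt{v/S_2}} .
\end{equation}
The model of \cite[Proposition 3]{heredia} evaluates the moments at $t+\alpha$, where $\alpha$ is the learning rate. Letting $\alpha\to0$ in its coefficients, with the rates $\lambda_i=(1-\beta_i)/\alpha$ fixed, gives (\ref{eq:corrected}) with $K_i(t)=e^{-\lambda_it}$. We work without the shift throughout.

\begin{assumption}\label{ass:f}
We have $\epsilon>0$, the function $f$ is bounded below, and $\nabla f$ is $L$-Lipschitz for some $L$.
\end{assumption}

Since $\sqrt{v(t)}$ is a seminorm of $g|_{[0,t]}$, the right-hand sides of (\ref{eq:flow}) and (\ref{eq:corrected}) are locally Lipschitz functionals of the past, with linear growth. Picard iteration and Gronwall's inequality give a unique global solution from each initial point.

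An exponential average is inverted by a first-order differential operator. The next lemma gives the inverse in general.

\begin{lemma}[Inverse of the memory operator]\label{lem:inverse}
For every kernel $K$ there is an integrable, completely monotone function $\pi$ with $\gamma-\|\pi\|_1=1/\|K\|_1\ge0$ such that the operator
\[
Du:=\dot u+\gamma u-\pi*u
\]
satisfies $DK=0$ on $[0,\infty)$. Moreover, $D(K*g)=g$ for continuous $g$, and $u=u(0)K+K*Du$ for $u\in C^1[0,T]$.
\end{lemma}

\begin{proof}
The Laplace transform $\widehat K(z)=\int(z+\lambda)^{-1}\D\nu$ is a nonzero Stieltjes function. By \cite[Theorem 7.3]{ssv}, its reciprocal is a complete Bernstein function. This means that
\[
1/\widehat K(z)=c_0+c_1z+\int_0^\infty(1-e^{-zs})\pi(s)\,\D s
\]
with $c_0,c_1\ge0$ and $\pi$ completely monotone. Letting $z\to0$ gives $c_0=1/\|K\|_1$. As $z\to\infty$, we have $1/\widehat K(z)-z\to\gamma$, so $c_1=1$ and $c_0+\|\pi\|_1=\gamma$. Hence $(z+\gamma-\widehat\pi)\widehat K=1$, which is the transform of $DK=0$. It follows that $D(K*g)=g+(DK)*g=g$. Finally, $u-u(0)K-K*Du$ vanishes at $0$ and is annihilated by $D$, so it is zero by Gronwall's inequality.
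\end{proof}

We write $\nu_i,\gamma_i,\pi_i,D_i$ for the objects attached to $K_i$.

\section{Theoretical Framework for Descent and Divergence}

\subsection{General Definitions}

We first describe the shapes that a second moment can take.

\begin{definition}
A \emph{$K$-profile} on $[0,T]$ is a function $w=w_0K+K*p$ with $w_0>0$ and $p\ge0$ continuous. Equivalently, $w\in C^1[0,T]$, $w(0)>0$ and $Dw\ge0$.
\end{definition}

Profiles are positive and satisfy $\dot w\ge-\gamma w$. Since $D1\ge0$, the function $\rho+K*p$ is a profile for every $\rho>0$ and continuous $p\ge0$.

\begin{lemma}\label{lem:profile}
Let $w_1,w_2$ be $K$-profiles. Let $\psi$ be $C^1$, positive, nondecreasing and concave on an interval $(0,Y]$ containing the values of $w_2/w_1$. Then $w=w_1\psi(w_2/w_1)$ is a $K$-profile.
\end{lemma}

\begin{proof}
Fix $t$ and let $A+By$ be the tangent to $\psi$ at $w_2(t)/w_1(t)$. Then $A,B\ge0$ and $w\le Aw_1+Bw_2$, with equal values and derivatives at $t$. Since $\pi\ge0$, we get $Dw(t)\ge A\,Dw_1(t)+B\,Dw_2(t)\ge0$.
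\end{proof}

\begin{definition}\label{def:compatible}
The pair $(K_1,K_2)$ is \emph{compatible} if
\begin{equation}\label{eq:compatible}
\int_0^T\frac{g\,(K_1*g)}{\sqrt w}\,\D t\ \ge\ 0
\end{equation}
for every $T>0$, every $K_2$-profile $w$ and every real $g\in L^2(0,T)$.
\end{definition}

Here $w$ and $g$ vary independently, whereas along the flow $v$ is determined by $g$. Theorem~\ref{thm:ascent} will show that nothing is lost by separating them.

\begin{lemma}\label{lem:form}
For a $K_2$-profile $w$, define on $L^2(0,T)$ the continuous quadratic form
\[
q_w(u):=\int_0^Tw^{-1/2}\Big[\Big(\gamma_1+\frac{\dot w}{4w}\Big)u^2-u\,(\pi_1*u)\Big]\D t .
\]
For $u\in C^1[0,T]$,
\begin{equation}\label{eq:parts}
\int_0^Tw^{-1/2}u\,D_1u\,\D t=q_w(u)+\tfrac12\big[w^{-1/2}u^2\big]_0^T .
\end{equation}
The following are equivalent: (i) the pair is compatible; (ii) every $q_w$ is nonnegative on the nonnegative functions in $C_c^\infty(0,T)$; (iii) every $q_w$ is nonnegative on $L^2(0,T)$.
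\end{lemma}

\begin{proof}
Equation (\ref{eq:parts}) is an integration by parts. Taking $g=D_1u$ shows that (i) implies (ii). Density and the inequality $q_w(u)\ge q_w(|u|)$ show that (ii) implies (iii). Taking $u=K_1*g$ shows that (iii) implies (\ref{eq:compatible}) for continuous $g$, and hence for all $g\in L^2$.
\end{proof}

\subsection{Compatible Pairs Descend}

\begin{theorem}[Descent and stationarity]\label{thm:descent}
Let $(K_1,K_2)$ be compatible and let Assumption~\ref{ass:f} hold. Every solution of (\ref{eq:flow}) satisfies
\begin{equation}\label{eq:energy}
f(\theta(T))+\frac{|m(T)|^2}{2\big(\epsilon+\sqrt{v(T)}\big)}\le f(\theta(0)),\qquad T\ge0,
\end{equation}
and, for $T\ge1$,
\begin{equation}\label{eq:mean}
\frac1T\int_0^T|g|^2\,\D t\le C\sqrt{\frac{1+S_2(T)}{T}}\ \xrightarrow[T\to\infty]{}\ 0 .
\end{equation}
If both kernels are integrable, then $\int_0^\infty|g|^2\,\D t<\infty$ and $\nabla f(\theta(t))\to0$.
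\end{theorem}

\begin{proof}
Put $\Phi=f(\theta)-\inf f$ and $a=1/(\epsilon+\sqrt v)$, so that $\Phi(0)-\Phi(T)=\int_0^Ta\langle g,m\rangle$.

\medskip\noindent\textbf{(a) Descent.} For $\rho>0$, Lemma~\ref{lem:profile} with $w_1=1$ shows that $(\epsilon+\sqrt{v+\rho})^2$ is a $K_2$-profile. Apply (\ref{eq:compatible}) on $[0,T+h]$ to each component of the function equal to $g$ on $[0,T]$ and to $-m(T)/h$ afterwards. Letting $h\to0$ and $\rho\to0$ gives
\[
\int_0^Ta\langle g,m\rangle\,\D t-\tfrac12a(T)|m(T)|^2\ge0,
\]
which is (\ref{eq:energy}). Consequently $|g|^2\le2L\Phi\le 2L\Phi(0)=:G^2$ and $|\dot\theta|^2\le2\Phi(0)/\epsilon$. Thus $g$ is bounded and Lipschitz on $[0,\infty)$.

\medskip\noindent\textbf{(b) Dissipation.} For $X>0$, set
\[
\delta_X=\frac{\epsilon}{(\epsilon+X)(\epsilon+3X)},\qquad
\psi_X(y)=\Big(\frac1{\epsilon+\sqrt y}-\delta_X\Big)^{-2},\quad 0<y\le X^2 .
\]
With $x=\sqrt y$ and $r=\epsilon+x$, we have $\delta_Xr<1$ and $\psi_X'(y)=r/\big(x(1-\delta_Xr)^3\big)>0$. The logarithmic derivative of this expression in $x$ is
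\[
-\frac{\epsilon}{rx}+\frac{3\delta_X}{1-\delta_Xr},
\]
which is nonpositive because $\delta_Xr(\epsilon+3x)\le\epsilon$. So $\psi_X$ is concave. Take $X^2=1+G^2S_2(T)$. For $0<\rho\le1$, the function $\psi_X(v+\rho)$ is a profile on $[0,T]$. Letting $\rho\to0$ in (\ref{eq:compatible}) gives $\int_0^T(a-\delta_X)\langle g,m\rangle\ge0$. Hence
\begin{equation}\label{eq:diss}
\int_0^T\langle g,m\rangle\,\D t\le\Phi(0)/\delta_X\le C(1+S_2(T)).
\end{equation}

\medskip\noindent\textbf{(c) Stationarity.} Let $m_\lambda=e^{-\lambda\,\cdot}*g$, so that $m=\int m_\lambda\,\D\nu_1$ and $g=\dot m_\lambda+\lambda m_\lambda$. With $L^2$ norms taken on $(0,T)$,
\[
\mathcal D_T:=\int\lambda\|m_\lambda\|_2^2\,\D\nu_1(\lambda)\le\int_0^T\langle g,m\rangle\,\D t .
\]
Fix a compact set $\Lambda\subset(0,\infty)$ with $\nu_1(\Lambda)>0$. By (\ref{eq:diss}), for each $T$ some $\lambda\in\Lambda$ has $\|m_\lambda\|_2^2\le C(1+S_2(T))$. An integration by parts gives
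\begin{equation}\label{eq:gbound}
\|g\|_2^2=\langle g(T),m_\lambda(T)\rangle+\int_0^T\langle\lambda g-\dot g,m_\lambda\rangle\,\D t
\le\frac{G^2}\lambda+\big(\lambda\|g\|_2+\|\dot g\|_2\big)\|m_\lambda\|_2 .
\end{equation}
Since $g$ and $\dot g$ are bounded, (\ref{eq:mean}) follows. Its limit is zero because $K_2\to0$.

If both kernels are integrable, then $\mathcal D_T$ and $\|m_\lambda\|_2$ are bounded in $T$. The Cauchy--Schwarz inequality and $\int\lambda^{-1}\D\nu_1=\|K_1\|_1$ give $\|m\|_2^2\le\|K_1\|_1\mathcal D_T$. So $\|\dot g\|_2\le L\|m\|_2/\epsilon$ is bounded, and (\ref{eq:gbound}) bounds $\|g\|_2$. A Lipschitz function in $L^2(0,\infty)$ tends to zero.
\end{proof}

The definition of compatibility has no margin in it. Step (b) extracts the dissipation from $\epsilon>0$, which lets us include boundary cases later. The proof also covers coordinatewise second moments, with one profile for each coordinate.

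\subsection{Incompatible Pairs Diverge}

\begin{theorem}[Divergence in dimension one]\label{thm:ascent}
Suppose that $(K_1,K_2)$ is not compatible. For every $\epsilon>0$ there is $f\in C^\infty(\R)$, with $f'$ and $f''$ bounded and $f(x)\to+\infty$ as $|x|\to\infty$, such that the solution of (\ref{eq:flow}) with $\theta(0)=0$ satisfies $f(\theta(t))\to+\infty$.
\end{theorem}

\begin{proof}
We prescribe the gradient as a function of time and then recover $f$. This is possible if $m$ never changes sign, since $\theta$ then visits no point twice.

\medskip\noindent\textbf{(a) One uphill episode.} We construct $h\in C^\infty(\R)$, equal to a positive multiple of $e^t$ for $t\le-1$ and to zero beyond some time $b>0$, such that
\begin{equation}\label{eq:episode}
U:=K_1*h>0\ \text{ on }\R,\qquad
\int_\R\frac{hU}{\epsilon+\sqrt{K_2*h^2}}\,\D t<0 .
\end{equation}
By Lemma~\ref{lem:form}, there are a profile $w=w_0K_2+K_2*p$ and a nonnegative $u\in C_c^\infty(0,T)$ with $\int_0^Tw^{-1/2}uD_1u<0$. Put $b=T+1$. On $[0,T]$, the function $w$ is a uniform limit of functions $K_2*P^2$ with $P\in C_c^\infty(-1,b)$. Indeed, let $P^2$ have a narrow bump of mass $w_0$ just to the left of $0$, and let $P$ approximate $\sqrt p$ in $L^2(0,T)$. We may therefore fix $P$ with $K_2*P^2>0$ on $[0,T]$ and
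\begin{equation}\label{eq:P}
\int_0^T(K_2*P^2)^{-1/2}\,u\,D_1u\,\D t<0 .
\end{equation}

Extend $u$ by zero to $\R$. Then $D_1u$ is smooth, vanishes for $t\le0$, and is nonpositive for $t\ge T$. Choose a smooth $\chi:\R\to[0,1]$ equal to $1$ for $t\le T$ and to $0$ for $t\ge b$. Set
\[
h_\rho=\chi\cdot(D_1u+\rho e^t),\qquad U_\rho=K_1*h_\rho,\qquad
J(A,\rho)=\int_\R\frac{h_\rho U_\rho\,\D t}{\epsilon+\sqrt{K_2*(A^2P^2+h_\rho^2)}} .
\]
Since $h_0\ge D_1u$, we have $U_0\ge u\ge0$, with $U_0=u$ for $t\le T$. Hence $U_\rho>0$ for $\rho>0$, and $h_0U_0\le0$ for $t\ge T$. By (\ref{eq:P}), $\limsup_{A\to\infty}A\,J(A,0)<0$. Fix a large $A$, and then a small $\rho>0$, with $J(A,\rho)<0$.

Now take
\[
h=h_\rho+\sqrt2\,A\,P\cos(\omega t).
\]
As $\omega\to\infty$, the Riemann--Lebesgue lemma gives $K_1*h\to U_\rho$ and $K_2*h^2\to K_2*(A^2P^2+h_\rho^2)$. The convergence is uniform on $[-1,b]$, because these functions are equi-Lipschitz there. For $t\le-1$ nothing depends on $\omega$. By the same lemma, the integral in (\ref{eq:episode}) tends to $J(A,\rho)$. Fix $\omega$ so large that it is negative and $U>0$ on $(-\infty,b]$. Beyond $b$, we have $\dot U+\gamma_1U=\pi_1*U\ge0$ as long as $U$ stays positive, so $U$ never vanishes. This proves (\ref{eq:episode}).

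Moreover, $|\dot h|\le CU$ on $\R$. Both sides are multiples of $e^t$ for $t\le-1$, the interval $[-1,b]$ is compact, and $\dot h=0$ afterwards.

\medskip\noindent\textbf{(b) Repetition.} Let $t_1=3$, and choose gaps $d_k=t_k-t_{k-1}\ge k+b+1$ so large that $k\,(K_1+K_2)(d_k/2)\to0$. The sum $y=\sum_{k\ge1}h(\cdot-t_k)$ is smooth and equals $ce^t$ for $t\le2$, with $c>0$. Choose $g\in C^\infty[0,\infty)$, constant near $0$, with
\[
g=y\ \text{ on }[1,\infty),\qquad g\ge y\ \text{ on }[0,1],\qquad \int_0^1(g-y)\,\D t\ge c .
\]
Let $m=K_1*g$ and $v=K_2*g^2$. Then $m>0$ on $(0,1]$. For $t\ge1$, the monotonicity of $K_1$ gives
\[
m(t)-\sum_kU(t-t_k)\ge K_1(t)\Big(\int_0^1(g-y)-\int_{-\infty}^0y\Big)\ge0 .
\]
Therefore
\begin{equation}\label{eq:mpos}
m>0\quad\text{and}\quad|\dot g|\le Cm\qquad\text{on }(0,\infty).
\end{equation}

Let $I_k=(t_{k-1}+b,\,t_k+b]$ for $k\ge2$. For $t_k+s\in I_k$,
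\[
g(t_k+s)=h(s)+\rho e^s\sum_{j>k}e^{t_k-t_j},
\]
and the last sum tends to zero as $k\to\infty$. Thus $|g(t_k+s)|\le Ce^s$ there, and $\int_{I_k}(|g|+g^2)\le C$. On $I_k$, the times before $I_{k-1}$ contribute at most $Ck(K_1+K_2)(d_{k-1})$ to $m$ and $v$. So $g$, $m$ and $v$ are bounded.

For fixed $s\le b$, the times before $I_k$ contribute at most $Ck(K_1+K_2)(d_k+s-b)\to0$ to $m(t_k+s)$ and $v(t_k+s)$. By dominated convergence, $m(t_k+s)\to U(s)$ and $v(t_k+s)\to(K_2*h^2)(s)$. Define
\[
F(t)=-\int_0^t\frac{gm}{\epsilon+\sqrt v}\,\D s .
\]
By (\ref{eq:episode}) and dominated convergence, the increment of $F$ over $I_k$ has a positive limit. The variation of $F$ over $I_k$ is bounded in $k$. Hence $F(t)\to+\infty$.

\medskip\noindent\textbf{(c) The objective.} Let $\theta(t)=-\int_0^tm/(\epsilon+\sqrt v)$. For $t>0$ it is smooth with negative derivative. It tends to $-\infty$, because $F\le\|g\|_\infty|\theta|$. Define $f(\theta(t))=F(t)$ for $t\ge0$, and $f(x)=g(0)x$ for $x\ge0$. Then $f'(\theta(t))=g(t)$, so $\theta$ solves (\ref{eq:flow}) and $f'$ is bounded. The function $f$ is linear near $0$, smooth, and coercive since $g(0)>0$. Finally, $f''(\theta(t))=\dot g/\dot\theta$ is bounded by (\ref{eq:mpos}).
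\end{proof}

The fast oscillation in step (a) is what separates $w$ from $g$: it feeds the second moment and leaves the first almost unchanged. For integrable kernels, bias correction does not move the boundary between the two theorems.

\begin{proposition}[Bias correction]\label{prop:bias}
Let both kernels be integrable. If the pair is compatible and Assumption~\ref{ass:f} holds, then every solution of (\ref{eq:corrected}) has bounded loss, $g\in L^2(0,\infty)$ and $g(t)\to0$. If the pair is not compatible, the conclusion of Theorem~\ref{thm:ascent} holds for (\ref{eq:corrected}).
\end{proposition}

\begin{proof}
Write (\ref{eq:corrected}) as $\dot\theta=-\eta\,a_0m$, with $\eta=\sqrt{S_2}/S_1$ and $a_0=1/(\epsilon\sqrt{S_2}+\sqrt v)$.

Suppose that the pair is compatible. Use Lemma~\ref{lem:profile} with $w_1=S_2+\rho$, $w_2=v+\rho$ and $\psi(y)=(\epsilon+\sqrt y)^2$, and let $\rho\to0$. This gives $Q(T):=\int_0^Ta_0\langle g,m\rangle\ge0$. Since $\dot\Phi=-\eta\dot Q$, the function $E=Q+\Phi/\eta$ satisfies
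\[
\dot E=\frac\Phi\eta\Big(\frac{K_1}{S_1}-\frac{K_2}{2S_2}\Big)\le\frac{K_1}{S_1}E .
\]
So $E/S_1$ is nonincreasing on $[1,\infty)$. Hence $Q$ and $\Phi$ are bounded, and $|g|\le G$ for some $G$. Repeating the argument with $\psi_X$, where $X^2=1+G^2$, gives $\delta_X\int_0^TS_2^{-1/2}\langle g,m\rangle\le Q(T)$. The weight $S_2^{-1/2}$ decreases to a positive limit, and $\int_0^t\langle g,m\rangle\ge0$ for all $t$. An integration by parts therefore bounds $\int_0^T\langle g,m\rangle$ uniformly in $T$. Also $|\dot\theta|\le G/\epsilon$, and $|\dot\theta|\le C|m|$ for $t\ge1$. Step (c) of Theorem~\ref{thm:descent} now applies.

If the pair is not compatible, build the episode (\ref{eq:episode}) with $\epsilon\|K_2\|_1^{1/2}$ in place of $\epsilon$. Define $F$ and $\theta$ with the gain $\eta a_0$. Since $\eta$ has a positive limit and $S_2\to\|K_2\|_1$, steps (b) and (c) of Theorem~\ref{thm:ascent} are unchanged.
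\end{proof}

\section{Determining the Compatible Pairs}

\subsection{Case I: Long Momentum Memory}

The next result holds for all kernels. Its second part is restrictive when $K_1$ is not integrable.

\begin{theorem}[Comparison of the two memories]\label{thm:long}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item If $K_2/K_1$ is nondecreasing, then $(K_1,K_2)$ is compatible. In particular, $(K,K)$ is compatible for every kernel $K$.
\item If $(K_1,K_2)$ is compatible, then $\inf_{T>0}S_2(T)/S_1(T)>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{(a) Sufficient condition.} Let $\ell=K_2/K_1$. Then $\dot K_2\ge\ell\dot K_1$ and $\pi_1*K_2\le\ell\cdot(\pi_1*K_1)$, so $D_1K_2\ge\ell D_1K_1=0$. For a $K_2$-profile $w=w_0K_2+K_2*p$,
\[
D_1w=w_0D_1K_2+p+(D_1K_2)*p\ge0 .
\]
Thus $w$ is a $K_1$-profile, and so is $r=\sqrt w$ by Lemma~\ref{lem:profile}. For continuous $g$, put $u=K_1*g$ and $y=u/r$. The local terms cancel on the left of the identity
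\[
\big(2yD_1u-y^2D_1r-D_1(uy)\big)(t)=\int_0^t\pi_1(t-s)\,r(s)\,\big(y(t)-y(s)\big)^2\,\D s .
\]
Since $D_1u=g$, $D_1r\ge0$, $uy\ge0$ and $u(0)=0$, we obtain
\[
2\int_0^T\frac{gu}r\,\D t\ge\int_0^TD_1(uy)\,\D t=(uy)(T)+\int_0^T(uy)(s)\Big(\gamma_1-\int_0^{T-s}\pi_1\Big)\D s\ge0 .
\]

\medskip\noindent\textbf{(b) Necessary condition.} Suppose that the infimum is zero. The ratio tends to $1$ as $T\to0$, so $S_2(T)/S_1(T)\to0$ along a sequence $T\to\infty$, to which we restrict. Then $\|K_1\|_1=\infty$, so $\|\pi_1\|_1=\gamma_1>0$. Being completely monotone, $\pi_1$ is positive everywhere. We compare the cost of holding the momentum constant with the gain from many small disturbances.

\emph{The cost.} Let $\bar\pi=D_11\ge0$. By Lemma~\ref{lem:inverse}, $K_1*\bar\pi=1-K_1\le1$. Integrating over $[0,2T]$ gives
\begin{equation}\label{eq:cost}
\int_0^T\bar\pi\,\D t\le\frac{2T}{S_1(T)} .
\end{equation}

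\emph{One disturbance.} Let $p_0\ge0$ be continuous on $\R$, supported in $[0,1]$, with integral $1$. Put $b=K_2*p_0$ and $a=(1+b)^{-1/2}$. Then $a=1$ on $(-\infty,0]$, $a\le1$ everywhere, and $a<1$ on $[1,\infty)$. For $\phi\in C_c^\infty(-1,0)$, we have $D_1\phi\in L^1(\R)$ and
\[
\int_\R a\,D_1\phi\,\D t=\int_{-1}^0\phi(s)\int_0^\infty\pi_1(r)\big(1-a(s+r)\big)\,\D r\,\D s .
\]
The inner integral is positive. Taking a small multiple of a nonzero $\phi\le0$, we may therefore assume that $-1\le\phi\le0$ and
\[
\int_\R a\,(1+\phi)\,D_1\phi\,\D t=-c_0<0 .
\]

\emph{Many disturbances.} Let $N=\lceil T/\sqrt{S_1(T)S_2(T)}\,\rceil$ and $R=T/N$. Since $T\ge S_1(T)$,
\[
N\to\infty,\qquad R\to\infty,\qquad R/S_1(T)\to0,\qquad S_2(T)/R\to0 .
\]
On $[0,T]$, define
\[
w(t)=1+\sum_{j=1}^{N-1}b(t-jR),\qquad u(t)=1+\sum_{j=1}^{N-1}\phi(t-jR).
\]
Then $w$ is a $K_2$-profile, $u(0)=w(0)=1$, and $0\le w^{-1/2}u\le1$. By compatibility and (\ref{eq:parts}),
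\begin{equation}\label{eq:many}
-\frac12\le\int_0^T\frac{u\,\bar\pi}{\sqrt w}\,\D t+\sum_{j=1}^{N-1}\int_0^T\frac{u(t)}{\sqrt{w(t)}}\,(D_1\phi)(t-jR)\,\D t .
\end{equation}
By (\ref{eq:cost}), the first integral is at most $2NR/S_1(T)=o(N)$. Fix $M\ge1$. If $R\ge2(M+1)$ and $|t-jR|\le M$, then $u(t)=1+\phi(t-jR)$ and
\[
0\le w(t)-1-b(t-jR)\le\sum_{i=1}^NK_2(iR/2)\le\frac{2S_2(T)}R\to0 .
\]
The other values of $t$ contribute at most $\int_{|s|>M}|D_1\phi|$ to the $j$-th integral. As $M$ is arbitrary, each term of the sum is $-c_0+o(1)$, uniformly in $j$. The right-hand side of (\ref{eq:many}) tends to $-\infty$, a contradiction.
\end{proof}

Part (b) is a collective effect. A single burst in the second moment may be harmless, but each burst yields a fixed gain, while non-integrable momentum is maintained at a cost sublinear in time. Only a second moment that accumulates mass at least as fast as the first can prevent this.

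\subsection{Case II: Short Momentum Memory}

Adam is normally run with a second-moment window much longer than its momentum window. We therefore put $K_2^\tau(t):=K_2(t/\tau)$ and ask when a large $\tau$ gives compatibility.

\begin{assumption}[Regular tail]\label{ass:tail}
$K_1$ is integrable, and for some $\sigma>0$ its tail $k(t):=\int_t^\infty K_1$ satisfies $\sigma k(t)\le tK_1(t)$ for all $t\ge1$.
\end{assumption}

This holds for finite mixtures of exponentials, stretched exponentials and integrable power laws. Integrating $\dot k/k\le-\sigma/t$ gives
\begin{equation}\label{eq:tail}
k(xt)\le x^{-\sigma}k(t),\qquad x,t\ge1 .
\end{equation}

\begin{theorem}[Fourth-power law for tails]\label{thm:short}
Let $K_1$ satisfy Assumption~\ref{ass:tail}, and let $K_2$ be any kernel. The following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item $(K_1,K_2^\tau)$ is compatible for some $\tau>0$;
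\item $(K_1,K_2^\tau)$ is compatible for all sufficiently large $\tau$;
\item there is $B\ge1$ such that
\begin{equation}\label{eq:fourth}
\big(tK_1(Bt)\big)^4\le B\,\frac{tK_2(t)}{S_2(t)}\qquad\text{for all }t\ge1 .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (ii) implies (i).

\medskip\noindent\textbf{(i) implies (iii).} First let $(K_1,K_2)$ itself be compatible. For $R,\rho>0$, take $w=\rho K_2+K_2*\1_{[0,2R]}$, which is allowed in (\ref{eq:compatible}) by approximation. Let $I=[R,2R]$, $J=[3R,4R]$, $A_I=\int_Iw^{-1/2}$ and $A_J=\int_Jw^{-1/2}$. Testing with $g=x\1_I-\1_J$ gives
\[
0\le\|K_1\|_1(x^2A_I+A_J)-xRK_1(3R)A_J\qquad\text{for all }x>0 .
\]
Hence $R^2K_1(3R)^2\le4\|K_1\|_1^2A_I/A_J$. Now $w\ge S_2(R)$ on $I$, and $w\le(\rho+2R)K_2(R)$ on $J$. Squaring and letting $\rho\to0$, we get
\[
\big(RK_1(3R)\big)^4\le32\,\|K_1\|_1^4\,\frac{RK_2(R)}{S_2(R)} .
\]
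Apply this to $K_2^\tau$ at $R=\tau t$. The last fraction becomes $tK_2(t)/S_2(t)$, and (\ref{eq:fourth}) follows for large $B\ge3\tau$.

\medskip\noindent\textbf{(iii) implies (ii).} The constants below do not depend on $\tau$, $T$ or the profile.

\smallskip\emph{Step 1: a profile dominates an average of its past.} Let $H(s)=k(3Bs)^4/s$ for $s\ge1$, and $H(s)=0$ for $s<1$. Assumption~\ref{ass:tail}, (\ref{eq:tail}) and (\ref{eq:fourth}) give
\begin{equation}\label{eq:H}
H(s)\le C\,\frac{K_2(3s)}{S_2(3s)},\qquad H(s)\le Cs^{-1-4\sigma}.
\end{equation}
We claim that $\int_0^tH(s)K_2(t-s)\,\D s\le CK_2(t)$. For $s\ge t/3$, we have $H(s)\le CK_2(t)/S_2(t)$, so these $s$ contribute at most $CK_2(t)$. For $1\le s\le t/3$, log-convexity gives
\[
\frac{K_2(t-s)}{K_2(t)}\le\frac{K_2(2s)}{K_2(3s)}\le\Big(\frac{K_2(s)}{K_2(3s)}\Big)^{1/2}.
\]
Use the geometric mean of the two bounds in (\ref{eq:H}), together with $S_2(3s)\ge sK_2(s)$. This yields $H(s)K_2(t-s)\le Cs^{-1-2\sigma}K_2(t)$, and the claim follows. Consequently
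\begin{equation}\label{eq:Hw}
H*w\le Cw\qquad\text{for every $K_2$-profile }w .
\end{equation}

\smallskip\emph{Step 2: reduction to long delays.} For a positive weight $W$ on $[0,T]$ and a function $\varphi$, let $\|\varphi\|_W$ be the norm on $L^2(0,T)$ of the operator
\[
z\mapsto W^{-1/4}\,\varphi*(W^{1/4}z).
\]
It is subadditive in $\varphi$ and monotone on nonnegative $\varphi$. Let $W$ be a $K_2^\tau$-profile. Since $\dot W\ge-\gamma_2W/\tau$,
\[
q_W(W^{1/4}z)\ge\Big(\gamma_1-\frac{\gamma_2}{4\tau}-\|\pi_1\|_W\Big)\|z\|_2^2 .
\]
The same differential inequality, Young's inequality and dominated convergence give
\[
\|\pi_1\1_{[0,4\tau]}\|_W\le\int_0^{4\tau}\pi_1(r)e^{\gamma_2r/(4\tau)}\,\D r\ \xrightarrow[\tau\to\infty]{}\ \|\pi_1\|_1=\gamma_1-\frac1{\|K_1\|_1}<\gamma_1 .
\]
By Lemma~\ref{lem:form}, it suffices to prove that $\|\pi_1\1_{(4\tau,\infty)}\|_W\to0$ uniformly in $T$ and $W$.

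From $D_1K_1=0$, we get $\pi_1S_1\le\pi_1*K_1\le\gamma_1K_1$. So $\pi_1\le CK_1$ on $[1,\infty)$. The function $w(t)=W(\tau t)$ is a $K_2$-profile. After rescaling time, it remains to show that
\begin{equation}\label{eq:goal}
\big\|\tau K_1(\tau\,\cdot)\1_{(4,\infty)}\big\|_w\le C\tau^{-\sigma}\qquad\text{for }\tau\ge24B .
\end{equation}

\smallskip\emph{Step 3: dyadic decomposition.} Choose a smooth $\phi\ge0$ with integral $1$, supported in $[1/2,4]$ and positive on $[1,2]$. Put $\phi_j=2^{-j}\phi(2^{-j}\cdot)$ and $k_j=k(2^{j-1}\tau)$. For $r\in[2^j,2^{j+1}]$, we have $\tau K_1(\tau r)\le2^{1-j}(k_j-k_{j+1})$. Hence
\begin{equation}\label{eq:dyadic}
\tau K_1(\tau\,\cdot)\1_{(4,\infty)}\le C\sum_{j\ge2}(k_j-k_{j+1})\phi_j
=C\Big(k_2\phi_1+\sum_{j\ge2}k_j(\phi_j-\phi_{j-1})\Big).
\end{equation}
Only finitely many terms act on the bounded interval where $w$ is defined. Since $\phi_1$ is supported in $[1,8]$, we have $\|k_2\phi_1\|_w\le e^{2\gamma_2}k(2\tau)\le C\tau^{-\sigma}$.

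\smallskip\emph{Step 4: interpolation.} Consider the operators
\[
\mathcal T_\zeta z=w^{-\zeta}\sum_{j\ge2}k_j^{4\zeta}\,(\phi_j-\phi_{j-1})*(w^\zeta z),\qquad0\le\operatorname{Re}\zeta\le1 .
\]
For simple $z,z'$, the function $\zeta\mapsto\int z'\,\mathcal T_\zeta z$ is entire and bounded on this strip.

Let $\operatorname{Re}\zeta=0$. Then $w^{\pm\zeta}$ and $k_j^{4\zeta}$ have modulus one. The convolution has Fourier multiplier $\mu(\xi)=\sum_jk_j^{4\zeta}\Psi(2^j\xi)$, where $\Psi$ is the Fourier transform of $\phi_0-\phi_{-1}$. Since $\Psi$ is a Schwartz function with $\Psi(0)=0$, we have $|\mu(\xi)|+|\xi\mu'(\xi)|\le C$. Mikhlin's theorem \cite[Theorem 6.2.7]{grafakos} states that such a multiplier is bounded on $L^p(\R)$ for $1<p<\infty$, with a bound depending only on $C$ and $p$. Thus $\mathcal T_\zeta$ has norm at most $M_0=C$ on $L^{3/2}$.

Let $\operatorname{Re}\zeta=1$. On the support of $\phi_j+\phi_{j-1}$ with $j\ge2$, we have $r\ge1$ and $2^{j-1}\ge r/8$. There, (\ref{eq:tail}) gives $k_j\le k(\tau r/8)\le(24B/\tau)^\sigma k(3Br)$. Also $\sum_j(\phi_j+\phi_{j-1})(r)\le C/r$. Therefore
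\[
\sum_{j\ge2}k_j^4(\phi_j+\phi_{j-1})\le C\tau^{-4\sigma}H .
\]
By (\ref{eq:Hw}), $\mathcal T_\zeta$ has norm at most $M_1=C\tau^{-4\sigma}$ on $L^\infty$.

For such a family, Stein's theorem \cite{stein} bounds $\mathcal T_\vartheta$ on $L^p$ by $M_0^{1-\vartheta}M_1^\vartheta$, where $1/p=\frac23(1-\vartheta)$. At $\vartheta=1/4$ we have $p=2$, and the bound is $C\tau^{-\sigma}$. The operator $\mathcal T_{1/4}$ corresponds to the last sum in (\ref{eq:dyadic}). This proves (\ref{eq:goal}).
\end{proof}

The quantity $tK_i(t)$ measures the total weight given to delays of order $t$. Condition (\ref{eq:fourth}) says that the fourth power should be applied to these weights. For exponentials the extra powers of $t$ are absorbed by $B$, but for power laws they change the threshold.

\section{Examples}

\subsection{Power-Law Memory}

The function $(1+t)^{-\kappa}$ is a kernel for every $\kappa>0$, with $\nu$ a Gamma distribution.

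\begin{corollary}[Phase diagram]\label{cor:power}
Let $K_1(t)=(1+t)^{-\kappa_1}$ and $K_2^\tau(t)=(1+t/\tau)^{-\kappa_2}$, with $\kappa_1,\kappa_2>0$. If
\[
\kappa_2\le\max\{\kappa_1,\ 4\kappa_1-3\},
\]
then the pair is compatible for all large $\tau$, and Theorem~\ref{thm:descent} applies. Otherwise, for every $\tau>0$ and every $\epsilon>0$, the flow (\ref{eq:flow}) sends the loss to $+\infty$ on a smooth coercive objective of one variable with Lipschitz gradient.
\end{corollary}

\begin{proof}
Let $\kappa_1\le1$, so that the maximum is $\kappa_1$. If $\kappa_2\le\kappa_1$ and $\tau\ge1$, then $\kappa_2/(\tau+t)\le\kappa_1/(1+t)$. So $K_2^\tau/K_1$ is nondecreasing, and Theorem~\ref{thm:long}(a) applies. If $\kappa_2>\kappa_1$, then $K_2^\tau/K_1\to0$ and $S_1\to\infty$. Hence $\int_0^TK_2^\tau=o(S_1(T))$, and Theorem~\ref{thm:long}(b) excludes compatibility.

Let $\kappa_1>1$, so that the maximum is $4\kappa_1-3$ and Assumption~\ref{ass:tail} holds. The left-hand side of (\ref{eq:fourth}) has order $t^{4-4\kappa_1}$. The right-hand side has order $1$, $1/\log t$ or $t^{1-\kappa_2}$, according as $\kappa_2<1$, $\kappa_2=1$ or $\kappa_2>1$. So (\ref{eq:fourth}) holds for some $B$ exactly when $\kappa_2\le4\kappa_1-3$. Theorems~\ref{thm:short} and~\ref{thm:ascent} finish the proof.
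\end{proof}

The pointwise inequality $K_1^4\le K_2$ would allow $\kappa_2\le4\kappa_1$, which is too large for every $\kappa_1$. For $\kappa_1=2$ the true threshold is $5$ instead of $8$, and for $\kappa_1=1/2$ it is $1/2$ instead of $2$.

\subsection{One Exponential Kernel}\label{sec:exp}

The pointwise inequality is the right criterion when at least one memory is exponential.

\begin{proposition}\label{prop:exp}
Every compatible pair satisfies $K_1^4\le K_2$. If $K_1$ or $K_2$ is a single exponential, the converse holds.
\end{proposition}

\begin{proof}
Take $w=K_2$ and $g=(x\1_{[0,h]}-\1_{[t,t+h]})/h$ in (\ref{eq:compatible}), and let $h\to0$. Then
\[
\tfrac12x^2-xK_1(t)K_2(t)^{-1/2}+\tfrac12K_2(t)^{-1/2}\ge0\qquad\text{for all }x,
\]
so $K_1(t)^4\le K_2(t)$.

Conversely, this inequality forces $\nu_1$ to be supported in $[\gamma_2/4,\infty)$. To see this, let $t\to\infty$ if $K_2$ is exponential, and differentiate at $t=0$ if $K_1$ is exponential. For a momentum kernel $e^{-\lambda t}$ with $\lambda\ge\gamma_2/4$, we have $\pi=0$ and $\lambda+\dot w/(4w)\ge0$. So $q_w\ge0$ and (\ref{eq:compatible}) holds. Now integrate (\ref{eq:compatible}) against $\D\nu_1(\lambda)$.
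\end{proof}

\paragraph{AdEMAMix:} With its schedules frozen and no weight decay, this method \cite{ademamix} has a momentum kernel with two rates, proportional to $1-\beta_1$ and $1-\beta_3$, where $\beta_3>\beta_1$. Its second moment has one rate, proportional to $1-\beta_2$. By Proposition~\ref{prop:exp}, the pair is compatible exactly when
\[
1-\beta_2\le4(1-\beta_3),
\]
however small the positive weight of the slow average may be. The values $\beta_2=0.999$ and $\beta_3=0.9999$ violate this condition, so the corresponding flow diverges on some smooth deterministic objective. By Theorem~\ref{thm:long}(a), averaging the squared gradients with the same mixture restores descent and convergence of the gradient to zero, for any rates and weights.

\section{Conclusion}

We have shown that one weighted positivity condition on the two kernels decides between descent on all smooth objectives and divergence of the Adam flow. A shared kernel always satisfies it. The condition reduces to $K_1^4\le K_2$ when one kernel is exponential. For integrable momentum with a regular tail and a long second-moment window, it becomes the tail law (\ref{eq:fourth}). For power laws, the boundary is $\kappa_2=\max\{\kappa_1,4\kappa_1-3\}$.

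These statements concern the deterministic flows without time shift, and we make no claim about the discrete algorithms. The divergent objectives are nonconvex, so more pairs may work on convex problems. When $K_2$ is not integrable, we have proved stationarity only in time average. Finally, the alternative holds for all kernels, but our explicit tests do not decide every pair. In particular, for general non-integrable $K_1$ a gap remains between the two parts of Theorem~\ref{thm:long}.

\end{document}
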